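\documentclass[preprint,3p,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{A Neyman--Pearson Lemma for Competing Risks with Unknown Dependence,\\
and Exact Minimax Reliability Acceptance Sampling Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sampling plans for products with several failure modes are designed under an assumed dependence between the modes, although life test data cannot confirm that assumption. We find the optimal plan when the hypotheses specify only the marginal laws of the potential failure times, and the producer's and consumer's risks must hold for every copula. We prove that the possible laws of the failure time and its cause form the core of a 2-alternating capacity. Hence a single pair of dependence structures is least favourable for all sample sizes and levels. This holds for any number of causes, any marginals and any inspection schedule. The minimax plan multiplies marginal density ratios clipped to an interval that shrinks with age, and a one-dimensional minimization gives its exact risks. We obtain a necessary and sufficient condition for a plan to exist, and show under a mild condition that the test can end at a fixed finite time without any loss. For Weibull marginals we give the plan in closed form, and find the asymptotically optimal scheme among all adaptive progressive Type-I interval censoring schemes with $M$ inspections. Finally, series and parallel systems are the only coherent systems for which least favourable pairs always exist.
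\end{abstract}

\maketitle

\section{Introduction}\label{intro}

A manufacturer and a customer often settle the fate of a lot by a life test on a sample of its units. A reliability acceptance sampling plan (henceforth, RASP) fixes the sample size, the conduct of the test and the acceptance rule, so that good lots are rarely rejected and bad lots are rarely accepted. The units may be examined only at a few inspection times, and some survivors may be withdrawn along the way. This is progressive Type-I interval censoring (henceforth, PIC-I), introduced by \citet{Agg}.

\citet{HW} obtained RASPs under PIC-I schemes for exponential lifetimes, and \citet{WH} allowed independent competing risks. \citet{DRP} introduced dependence among the failure modes through a gamma frailty. Their computations show that the required sample size changes considerably with the level of dependence, and they propose copula models as the next problem. Their plans rest on a normal approximation and on a specified dependence structure.

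The dependence structure, however, is not identified by competing risks data \citep{Tsi}. One response is to assume a copula \citep{ZK}. Another is to work with bounds. \citet{Pet} bounded the marginal laws, while \citet{Cro} and \citet{BM} described the marginals compatible with a given observable law. The latter authors also gave a test of a hypothesized marginal. These works do not say which test is best, or how many units are needed when nothing is assumed about dependence.

Such questions belong to robust testing \citep{Hub,Kas,FZP}. \citet{HS} proved a Neyman--Pearson lemma for hypotheses described by 2-alternating, that is, submodular, capacities. \citet{KZ} applied it to incomplete economic models, including a Roy model. In their setting each hypothesis specifies the joint law of the latent variables, and the capacity arises from a random set. In ours the joint law is the unknown. The relevant set function is the upper probability over all copulas, studied by \citet{CW}. It is not submodular in general, as Section~\ref{systems} shows. Our starting point is that it \emph{is} submodular on the events observable in a competing risks experiment.

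This article makes three contributions. First, we prove a Neyman--Pearson lemma for competing risks with unknown dependence, and find the minimax test and its risks explicitly (Theorems~\ref{cap}--\ref{dur}). To our knowledge, no test between given marginals was previously known to be optimal in finite samples under an unknown copula. Second, we solve the resulting PIC-I design problem for Weibull marginals (Theorems~\ref{wei} and~\ref{opt}). Third, we determine all coherent systems for which such a lemma holds (Theorem~\ref{coh}).

Section~\ref{frame} sets up the framework, and Section~\ref{dev} develops the plans. The Weibull model and its optimal schemes are treated in Sections~\ref{weibull} and~\ref{design}. Section~\ref{systems} concerns other systems, Section~\ref{num} gives an illustration, and Section~\ref{con} concludes. The proofs are in the appendices.

\section{General Framework}\label{frame}

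We describe the model in \S\ref{model} and the structure of the observable laws in \S\ref{capacity}.

\subsection{Model and Risks}\label{model}

A unit has potential failure times $X_1,\ldots,X_J\in(0,\infty)$. It fails at $T=\min_jX_j$ from a cause $C$ with $X_C=T$. Ties may be broken in any way. Thus $(T,C)$ takes values in $\Omega=(0,\infty)\times\{1,\ldots,J\}$.

A hypothesis specifies the marginal distribution functions $F_j=1-S_j$ of the $X_j$. It may also impose a band
\begin{equation}\label{band}
S^-(t)\le P(T>t)\le S^+(t),\qquad t\ge0,
\end{equation}
where $S^-$ and $S^+$ take values in $[0,1]$. A band can express a requirement on system reliability at a mission time. It can also express partial knowledge of the dependence: for instance, $S^-=\prod_jS_j$ is a form of positive dependence. We call the dependence \emph{unrestricted} if $S^-=0$ and $S^+=1$. Let $\cP$ be the set of laws of $(T,C)$ produced by joint laws with the given marginals that satisfy (\ref{band}). We assume that $\cP$ is not empty.

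The hypothesis $H_0$ describes an acceptable lot and $H_1$ a rejectable one. We index their objects by $h\in\{0,1\}$, as in $F_{hj}$ and $\cP_h$. The $n$ test units are independent and, unless stated otherwise, identically distributed. The producer's and consumer's risks of a possibly randomized plan are
\[
\sup_{P\in\cP_0}P^n(\text{reject})\qquad\text{and}\qquad\sup_{P\in\cP_1}P^n(\text{accept}).
\]
We require them to be at most $\alpha$ and $\beta$, where $\alpha,\beta>0$ and $\alpha+\beta<1$. A plan is \emph{minimax} if it has the least consumer's risk among plans that use the same data and have producer's risk at most $\alpha$.

\subsection{The Capacity of a Competing Risks Model}\label{capacity}

Define a measure $\mu$ of mass $J$ on $\Omega$, and a function $B$, by
\[
\mu(dt\times\{j\})=F_j(dt),\qquad B(t)=\min\{S^+(t),S_1(t),\ldots,S_J(t)\}.
\]
Put $B(\infty)=S^-(\infty)=0$. The first part of the next lemma is essentially the characterization of \citet{Cro} and \citet{BM}, read with the marginals held fixed.

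\begin{lemma}\label{char}
A probability $P$ on $\Omega$ belongs to $\cP$ if and only if $P\le\mu$ and $S^-(t)\le P(T>t)\le B(t)$ for all $t$. If the marginals are continuous and independent $X_j$ satisfy (\ref{band}), then the laws produced without ties for the minimum are dense in $\cP$ in total variation.
\end{lemma}

See \ref{Achar} for the proof. In the situation of the second statement, forbidding ties does not change the risks of any plan. The following result underlies the rest of the article.

\begin{theorem}\label{cap}
Let $v(A)=\sup_{P\in\cP}P(A)$ for Borel sets $A\subset\Omega$. Then
\begin{equation}\label{vgen}
v(A)=\inf_W\Big\{\mu(A\cap\{T\notin W\})+\sum_k\big[B(s_k)-S^-(t_k)\big]\Big\},
\end{equation}
where $W=\bigcup_k(s_k,t_k]$ is a finite, possibly empty, union with $0\le s_1<t_1<s_2<\cdots\le\infty$. Moreover,
\[
v(A\cup A')+v(A\cap A')\le v(A)+v(A')
\]
for all $A,A'$, and $\cP$ is the core of $v$, that is, the set of all probabilities $P\le v$. If $S^-=0$, then
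\begin{equation}\label{vsimple}
v(A)=\inf_{0\le t\le\infty}\big\{\mu(A\cap\{T\le t\})+B(t)\big\}.
\end{equation}
\end{theorem}

See \ref{Acap} for the proof.

\section{Development of Sampling Plans}\label{dev}

\subsection{A Neyman--Pearson Lemma}

Let $Y=y(T,C)$ be the record kept of a unit, where $y$ is a Borel map into a Polish space. This covers complete data, Type-I censoring and unrecorded causes. It also covers inspections at $0=L_0<L_1<\cdots<L_M$, where $Y$ gives the interval and cause of failure, or reports survival beyond $L_M$.

A pair $(Q_0,Q_1)\in\cP_0\times\cP_1$ is \emph{least favourable} if some version $\ell$ of the likelihood ratio $dQ_1/dQ_0$ of $Y$, with values in $[0,\infty]$, satisfies
\begin{equation}\label{lf}
P_0(\ell>c)\le Q_0(\ell>c),\qquad P_1(\ell>c)\ge Q_1(\ell>c)
\end{equation}
for all $c\ge0$, $P_0\in\cP_0$ and $P_1\in\cP_1$.

\begin{theorem}\label{np}
For any two hypotheses and any record $Y$, a least favourable pair exists. For every $n$ and $\alpha$, consider the Neyman--Pearson test that rejects for large values of $\prod_{k=1}^n\ell(Y_k)$ and has size $\alpha$ under $Q_0$.
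\begin{enumerate}[(I)]
\item Its producer's and consumer's risks are attained at $Q_0$ and $Q_1$, even if the dependence structure may differ between units.
\item It is minimax among all plans based on $Y_1,\ldots,Y_n$.
\end{enumerate}
\end{theorem}

See \ref{Anp} for the proof. The least sample size that guarantees both risks is therefore exactly the one for the simple hypotheses $Q_0$ and $Q_1$. A PIC-I plan with inspections at $L_1,\ldots,L_M$ is a randomized function of the grouped records, whatever its rules for withdrawal and early stopping. Hence no such plan can use fewer units.

The theorem also covers partial trust in a nominal model, such as the gamma frailty model. Suppose that under $H_h$ the joint law is $(1-\varepsilon)$ times the nominal law plus $\varepsilon$ times any law with the same marginals. Let $\Pi_h$ be the nominal law of $(T,C)$. The observable laws then form the core of $(1-\varepsilon)\Pi_h+\varepsilon v_h$, since taking complements shows that every member of this core dominates $(1-\varepsilon)\Pi_h$. This set function is submodular, and the same proof applies.

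\subsection{Explicit Form of the Plan}

For the rest of this section the dependence is unrestricted, so that $B_h=\min_jS_{hj}$. We treat two cases together.
\begin{enumerate}[(a)]
\item The marginals have densities $f_{hj}$, and the units are monitored continuously up to $\tau\in(0,\infty]$. Put $\cT=[0,\tau]$.
\item The units are inspected at $L_1,\ldots,L_M=\tau$, and the hypotheses specify the marginals at these times only. Put $\cT=\{L_0,\ldots,L_M\}$ and $f_{hj}(L_i)=F_{hj}(L_i)-F_{hj}(L_{i-1})$, and read integrals as sums.
\end{enumerate}
Case (b) is the model of \S\ref{model} with each $X_j$ rounded up to an inspection time, or replaced by $\tau+1$ if it exceeds $\tau$. Let $r_j=f_{1j}/f_{0j}\in[0,\infty]$, with $0/0=1$. For $c>0$ and $t\in\cT$, define
\[
I(c,t)=\sum_{j=1}^J\int_{(0,t]}\min(cf_{0j},f_{1j}),\qquad
\Psi_0(c,t)=I(c,t)+cB_0(t),\qquad \Psi_1(c,t)=I(c,t)+B_1(t).
\]
Let $w_h(c)$ be the minimum of $\Psi_h(c,\cdot)$ over $\cT$, and let $t_h(c)$ be its smallest minimizer. Put
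\begin{equation}\label{w}
w(c)=\min\{w_0(c),w_1(c)\}=\min_{t\in\cT}\Big[I(c,t)+\min\{cB_0(t),B_1(t)\}\Big].
\end{equation}
With $\sup\emptyset=0$ and $\inf\emptyset=\infty$, put $c^*=\sup\{c:w_0(c)<w_1(c)\}$ and
\[
a(t)=\sup\{c<c^*:t_0(c)<t\},\qquad b(t)=\inf\{c>c^*:t_1(c)<t\}.
\]
Then $a$ is nondecreasing, $b$ is nonincreasing and $a\le c^*\le b$.

\begin{theorem}\label{explicit}
In cases (a) and (b), the following hold.
\begin{enumerate}[(I)]
\item In Theorem~\ref{np} one may take $\ell=c^*$ for a survivor and, for a failure at $t$ from cause $j$,
\begin{equation}\label{ell}
\ell(t,j)=\max\big\{a(t),\min\{r_j(t),b(t)\}\big\}.
\end{equation}
\item With $w'$ denoting the right derivative, $Q_0(\ell>c)=w'(c)$ and $Q_1(\ell\le c)=w(c)-cw'(c)$ for $c>0$.
\item Some finite sample size meets the risks $\alpha$ and $\beta$ if and only if, for some $t\in\cT$,
\[
\sum_{j=1}^J\int_{(0,t]}\min(f_{0j},f_{1j})<\max_{h,j}F_{hj}(t).
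\]
\end{enumerate}
\end{theorem}

See \ref{Aexplicit} for the proof. A failure is thus scored by the marginal density ratio of its own cause, clipped to an interval that narrows with age. By (II), the critical value and the exact consumer's risk for every $n$ follow from (\ref{w}) by convolution. No search over copulas is needed.

\subsection{Duration of the Test}

When the dependence is known, Type-I censoring ordinarily loses information. When it is unknown, late failures are of no use at all.

\begin{theorem}\label{dur}
In case (a), let $J\ge2$. Suppose that, for all large $t$, the densities $f_{01},f_{11},f_{02},f_{12}$ are positive and $r_1$ is monotone. Then there is a finite $\tau^*$, depending only on the marginals, with the following property. For every $n$ and $\alpha$, the minimax consumer's risk under censoring at $\tau^*$ equals the one for complete data.
\end{theorem}

See \ref{Adur} for the proof. The condition holds for Weibull marginals with arbitrary shapes and scales. It also holds for the marginals of the gamma frailty model when the hypotheses differ in scale.

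\section{Weibull Model}\label{weibull}

As in the numerical work of \citet{DRP}, we take a common shape $\gamma$ and a common discrimination ratio $d>1$. The marginals are Weibull with scales $\eta_j$ under $H_0$ and $\eta_j/d$ under $H_1$, and $J\ge2$. They are specified at all times, not only at the inspections. On the scale $x=t^\gamma$,
\[
S_{0j}=e^{-\lambda_jx},\qquad S_{1j}=e^{-\theta\lambda_jx},\qquad\text{where }\lambda_j=\eta_j^{-\gamma}\text{ and }\theta=d^\gamma.
\]
Label the causes so that $\lambda_1$ is largest, and put
\[
\Lambda=\sum_j\lambda_j,\qquad K=\theta\lambda_1,\qquad V(x)=\sum_je^{-\lambda_jx}-(J-1),\qquad G(x)=V(x)e^{Kx}.
\]
When $K>\Lambda$, let $t^*=(x^*)^{1/\gamma}$, where $x^*$ is the unique positive root of
\begin{equation}\label{xstar}
\sum_{j=1}^J(1-\lambda_j/K)e^{-\lambda_jx}=J-1.
\end{equation}
For a PIC-I scheme, write $x_i=L_i^\gamma$. Let $N_i$ be the number of units at risk in the $i$th interval, and $D_{i+}$ the number that fail in it.

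\begin{theorem}\label{wei}
Let the dependence be unrestricted in (I) and (II).
\begin{enumerate}[(I)]
\item Some life test meets the risks $\alpha$ and $\beta$ if and only if $d^\gamma>\Lambda/\lambda_1$, that is, $K>\Lambda$.
\item Let $K>\Lambda$. Consider any inspection times, with each unit's withdrawal time fixed in advance or drawn independently of the lifetimes. Let $m$ be the smallest maximizer of $G(x_i)$ over $0\le i\le M$. A minimax plan rejects for large values of
\begin{equation}\label{stat}
\sum_{i=1}^m\left[D_{i+}\log\frac{q_{1i}}{q_{0i}}+(N_i-D_{i+})\log\frac{1-q_{1i}}{1-q_{0i}}\right],
\end{equation}
where $q_{0i}=1-V(x_i)/V(x_{i-1})$ and $q_{1i}=1-e^{-K(x_i-x_{i-1})}$. Its exact risks are obtained by taking $D_{i+}$, given the past, to be binomial$(N_i,q_{hi})$. They are not exceeded if the marginals are stochastically larger than specified under $H_0$, or stochastically smaller under $H_1$.
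\item Under the bands $P(T>t)\ge\prod_jS_{hj}(t)$, statement (I) is unchanged. For $K>\Lambda$ and the schemes in (II), a least favourable pair makes $T^\gamma$ exponential with rates $\Lambda$ and $K$, and $C$ independent of $T$ with probabilities $\lambda_j/\Lambda$.
\end{enumerate}
\end{theorem}

See \ref{Awei} for the proof. The statistic (\ref{stat}) ignores the causes of failure and everything after the first inspection at or beyond $t^*$. In this model, neither diagnosing the failed units nor prolonging the test improves the guarantee.

\section{Optimal PIC-I Schemes}\label{design}

We now optimize the scheme itself, for the Weibull model with unrestricted dependence. A competing plan may use at most $M$ inspections, and may choose each inspection time and each withdrawal from the data seen so far. Let $n_M$ be the least number of units with which such a plan meets both risks.

Large samples are needed near the threshold of Theorem~\ref{wei}. We therefore fix the $\lambda_j$ and let $\delta=K/\Lambda-1$ decrease to zero. Put $\kappa=1-\sum_j\lambda_j^2/\Lambda^2$, and let $z_\alpha$ be the upper $\alpha$ point of the standard normal law.

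\begin{theorem}\label{opt}
For fixed $M$, $\alpha$ and $\beta$, as $\delta\downarrow0$,
\[
n_M\sim\frac{3\kappa(z_\alpha+z_\beta)^2}{e_M\,\delta^3},\qquad\text{where }e_M=1-\frac1{(2M+1)^2}.
\]
This is attained by the plan (\ref{stat}) with no withdrawals and the fixed inspection times
\[
L_i=t^*\left(\frac{2i}{2M+1}\right)^{1/\gamma},\qquad i=1,\ldots,M.
\]
\end{theorem}

See \ref{Aopt} for the proof. The sample size grows as the inverse cube of the margin $\delta$. Relative to the limit of many inspections, one inspection has efficiency $8/9$ and two have efficiency $24/25$. Adaptivity brings no first-order gain.

\section{Other Coherent Systems}\label{systems}

A unit subject to competing risks is a series system. It is natural to ask for Theorem~\ref{np} when $T$ is the lifetime of another coherent system, that is, a monotone system in which every component is relevant.

\begin{theorem}\label{coh}
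For a coherent system with unrestricted dependence among its components, the following are equivalent.
\begin{enumerate}[(I)]
\item For all continuous marginals under $H_0$ and $H_1$, and all inspection times, the grouped system lifetime admits a least favourable pair.
\item The system is a series system or a parallel system.
\end{enumerate}
\end{theorem}

See \ref{Acoh} for the proof. The obstruction is related to the fact that order statistics with given unequal marginals need not have a stochastically extreme law \citep{Ryc}.

\section{Numerical Illustration}\label{num}

For battery failure data, \citet{DRP} use $(\eta_1,\eta_2)=(1.291,1.339)$, $\gamma=1.644$ and $(\alpha,\beta)=(0.05,0.1)$. Consider four inspections spaced $0.2$ apart, with no withdrawals. Under independence they obtain $n=32$ for $d=1.5$ and $n=13$ for $d=1.8$. We keep these Weibull marginals and drop independence.

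The threshold in Theorem~\ref{wei} is $d\approx1.497$. For $d=1.5$ this schedule has $m=0$, so no sample size suffices. Even with optimal inspections, $\delta\approx0.003$, and the leading term in Theorem~\ref{opt} is about $5\times10^8$.

For $d=1.8$ we have $t^*\approx0.54$. The values of $G(x_i)$ are $1.030$, $1.080$, $1.093$ and $0.945$, so $m=3$. The plan gives scores $0.265$, $0.146$ and $-0.048$ to failures in the first three intervals, and $-0.089$ to survivors of the third. A normal approximation to the total score gives $n\approx550$. Under the positive dependence band of Theorem~\ref{wei}(III), the same approximation gives $n\approx150$. Since these plans are minimax, the gap between these figures and $n=13$ is due to the independence assumption.

\section{Conclusion}\label{con}

Testing the marginal laws of competing risks has an exact finite-sample solution when the copula is unknown. The solution gives the best acceptance rule, the least sample size and the condition under which any plan exists. Among coherent systems, least favourable pairs are guaranteed only for competing risks and their mirror image, the parallel system.

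Two questions remain open. First, suppose that withdrawals are imposed and all units share one copula. Theorem~\ref{wei} solves this case for Weibull marginals and independent withdrawal times, but for general marginals Theorem~\ref{np} gives only a lower bound on the sample size. Second, our hypotheses specify the marginal shapes, and it would be useful to treat these as nuisance parameters.

\begin{thebibliography}{99}
\bibitem[Aggarwala(2001)]{Agg} Aggarwala, R. (2001). Progressive interval censoring: some mathematical results with applications to inference. \emph{Comm. Statist. Theory Methods} 30, 1921--1935.
\bibitem[Bedford and Meilijson(1997)]{BM} Bedford, T. and Meilijson, I. (1997). A characterization of marginal distributions of (possibly dependent) lifetime variables which right censor each other. \emph{Ann. Statist.} 25, 1622--1645.
\bibitem[C\^ot\'e and Wang(2026)]{CW} C\^ot\'e, B. and Wang, R. (2026). The upper copula capacity. arXiv:2611.25237.
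\bibitem[Crowder(1991)]{Cro} Crowder, M. (1991). On the identifiability crisis in competing risks analysis. \emph{Scand. J. Statist.} 18, 223--233.
\bibitem[Das et al.(2024)]{DRP} Das, R., Roy, S. and Pradhan, B. (2024). Reliability acceptance sampling plans under progressive Type-I interval censoring schemes in presence of dependent competing risks. arXiv:2411.01324.
\bibitem[Denneberg(1994)]{Den} Denneberg, D. (1994). \emph{Non-Additive Measure and Integral}. Kluwer.
\bibitem[Edmonds(1970)]{Edm} Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}, 69--87. Gordon and Breach.
\bibitem[Fau{\ss} et al.(2021)]{FZP} Fau{\ss}, M., Zoubir, A. M. and Poor, H. V. (2021). Minimax robust detection: classic results and recent advances. arXiv:2105.09836.
\bibitem[Hall and Heyde(1980)]{HH} Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its Application}. Academic Press.
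\bibitem[Huang and Wu(2008)]{HW} Huang, S.-R. and Wu, S.-J. (2008). Reliability sampling plans under progressive Type-I interval censoring using cost functions. \emph{IEEE Trans. Reliab.} 57, 445--451.
\bibitem[Huber(1965)]{Hub} Huber, P. J. (1965). A robust version of the probability ratio test. \emph{Ann. Math. Statist.} 36, 1753--1758.
\bibitem[Huber and Strassen(1973)]{HS} Huber, P. J. and Strassen, V. (1973). Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.} 1, 251--263. Correction: 2 (1974), 223--224.
\bibitem[Kaido and Zhang(2019)]{KZ} Kaido, H. and Zhang, Y. (2019). Robust likelihood ratio tests for incomplete economic models. arXiv:1910.04610.
\bibitem[Kassam(1981)]{Kas} Kassam, S. A. (1981). Robust hypothesis testing for bounded classes of probability densities. \emph{IEEE Trans. Inform. Theory} 27, 242--247.
\bibitem[Peterson(1976)]{Pet} Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. \emph{Proc. Natl. Acad. Sci. USA} 73, 11--13.
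\bibitem[Rychlik(1995)]{Ryc} Rychlik, T. (1995). Bounds for order statistics based on dependent variables with given nonidentical distributions. \emph{Statist. Probab. Lett.} 23, 351--358.
\bibitem[Tsiatis(1975)]{Tsi} Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72, 20--22.
\bibitem[Wu and Huang(2014)]{WH} Wu, S.-J. and Huang, S.-R. (2014). Planning progressive Type-I interval censoring life tests with competing risks. \emph{IEEE Trans. Reliab.} 63, 511--522.
\bibitem[Zheng and Klein(1995)]{ZK} Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. \emph{Biometrika} 82, 127--138.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{char}}\label{Achar}

The conditions are necessary because $\{T\in E,C=j\}\subset\{X_j\in E\}$ and $\{T>t\}\subset\{X_j>t\}$.

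Conversely, let $P$ satisfy them, and draw $(T,C)$ from $P$. For each $j$, the measures
\[
\nu_j=P(T\in\cdot\,,C\ne j)\qquad\text{and}\qquad\nu_j'=F_j-P(T\in\cdot\,,C=j)
\]
are nonnegative and have the same mass. They satisfy
\begin{equation}\label{tails}
\nu_j'(t,\infty)-\nu_j(t,\infty)=S_j(t)-P(T>t)\ge0.
\end{equation}
On $\{C=j\}$, set $X_j=T$. On $\{C\ne j\}$, generate $X_j$ from $T$ by the quantile coupling of $\nu_j$ and $\nu_j'$, which gives $X_j\ge T$ by (\ref{tails}). Then $X_j$ has law $F_j$, and $T=X_C=\min_jX_j$.

For the last statement, apply this construction to $P_\varepsilon=(1-\varepsilon)P+\varepsilon P_{\rm ind}\in\cP$, where $P_{\rm ind}$ arises from independent $X_j$. By continuity, on $\{C=k\}$ with $k\ne j$ we have almost surely $F_k(T)>0$, $S_j(X_j)>0$ and $\nu_j'(X_j,\infty)=\nu_j(T,\infty)$. A tie $X_j=T=t$ would force equality in (\ref{tails}). This is impossible, since
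\[
P_\varepsilon(T>t)\le(1-\varepsilon)S_j(t)+\varepsilon S_j(t)S_k(t)<S_j(t).
\]
Now let $\varepsilon\to0$. \done

\section{Proof of Theorem \ref{cap}}\label{Acap}

We use a standard extension argument.

\begin{lemma}\label{lift}
Let $v$ be a monotone submodular function on the Borel sets of $\Omega$, bounded above by a finite measure, with $v(\emptyset)=0$ and $v(\Omega)=1$. Let $y$ be a Borel map into a Polish space, and let $Q$ be a probability on that space with $Q(E)\le v(y^{-1}E)$ for all Borel $E$. Then $Q$ is the image under $y$ of a probability $P\le v$.
\end{lemma}

\noindent\textbf{Proof.} The Choquet integral with respect to a monotone submodular $v$ is sublinear on bounded measurable functions \citep[Chapter~6]{Den}. The functional $g\circ y\mapsto\int g\,dQ$ is well defined, since sets with empty preimage are $Q$-null. It is dominated by the Choquet integral. Extend it by the Hahn--Banach theorem, and let $P(A)$ be the value at $1_A$. Then $P$ is finitely additive, $P(\Omega)=1$, and $0\le1-v(A^c)\le P(A)\le v(A)$. Being bounded by a finite measure, $P$ is countably additive. \done

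\medskip
To prove the theorem, \emph{define} $v$ by (\ref{vgen}), and write $\chi(W)$ for the sum appearing there. Clearly $v$ is monotone and $0\le v\le\mu$. For $P\in\cP$, Lemma~\ref{char} gives
\[
P(A)\le P(A\cap\{T\notin W\})+P(T\in W)\le\mu(A\cap\{T\notin W\})+\chi(W),
\]
so $P\le v$. Taking $W=(0,\infty]$ now shows that $v(\Omega)=1$. Conversely, let $P\le v$ be a probability. The choices $W=\emptyset$, $(t,\infty]$ and $(0,t]$ give the conditions of Lemma~\ref{char}. Thus $\cP$ is the core of $v$.

For submodularity we use partial minimization, a familiar device from polymatroid theory \citep{Edm}. Fix $P_*\in\cP$ and put $S_*(t)=P_*(T>t)$. Then
\begin{align*}
\chi(W)=P_*(T\in W)&+\sum_{s\ge0}\big[B(s)-S_*(s)\big]\big(1_W(s+)-1_W(s)\big)_+\\
&+\sum_{t>0}\big[S_*(t)-S^-(t)\big]\big(1_W(t)-1_W(t+)\big)_+.
\end{align*}
The sums have finitely many nonzero terms, and the brackets are nonnegative. Also,
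\[
\mu(A\cap\{T\notin W\})=\int\big(1_A-1_W(T)\big)_+\,d\mu.
\]
The function $(p,q)\mapsto(p-q)_+$ is submodular on $\{0,1\}^2$. Therefore the expression $R(A,W)$ minimized in (\ref{vgen}) satisfies
\[
R(A\cup A',W\cup W')+R(A\cap A',W\cap W')\le R(A,W)+R(A',W').
\]
The admissible sets $W$ are closed under unions and intersections. Taking the infimum over $W$ and $W'$ shows that $v$ is submodular.

Next, apply Lemma~\ref{lift} with $y=1_A$ and $Q(\{1\})=v(A)$. This is allowed because $1-v(A)\le v(A^c)$. It gives $P\in\cP$ with $P(A)=v(A)$, so $v$ is indeed the upper probability of $\cP$. Finally, if $S^-=0$, replacing a nonempty $W$ by $(s_1,\infty]$ does not increase $R(A,W)$. This gives (\ref{vsimple}). \done

\section{Proof of Theorem \ref{np}}\label{Anp}

Theorem~4.1 of \citet{HS} states the following. Let $u_0,u_1$ be monotone submodular functions on the Borel sets of a Polish space, equal to $0$ on the empty set and $1$ on the whole space. Suppose that they are continuous along increasing sequences of sets and along decreasing sequences of closed sets. Then there are probabilities $Q_h\le u_h$ and a version $\ell$ of $dQ_1/dQ_0$ such that, for all $c$,
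\[
Q_0(\ell>c)=u_0(\ell>c),\qquad Q_1(\ell\le c)=u_1(\ell\le c).
\]

Take $u_h(E)=v_h(y^{-1}E)$, which is submodular by Theorem~\ref{cap}. Formula (\ref{vgen}) gives $v_h(A)\le v_h(A')+\mu_h(A\setminus A')$, so $u_h$ is continuous along all monotone sequences. By Lemma~\ref{lift} and Theorem~\ref{cap}, the resulting $Q_h$ is the law of $Y$ under a member of $\cP_h$, which we also call $Q_h$. This proves (\ref{lf}).

If the units have laws in $\cP_0$, the variables $\ell(Y_k)$ are independent, almost surely finite and stochastically no larger than under $Q_0$. If they have laws in $\cP_1$, these variables are almost surely positive and stochastically no smaller than under $Q_1$. The test is nondecreasing in their product, which gives (I).

Any competing plan has size at most $\alpha$ under $Q_0$. By the classical Neyman--Pearson lemma, its acceptance probability under $Q_1$ is at least that of our test. Together with (I), this gives (II). \done

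\section{Proof of Theorem \ref{explicit}}\label{Aexplicit}

Write $r=r_C(T)$. Note that $\min(cf_{0j},f_{1j})$ is nondecreasing in $c$, and is nonincreasing in $c$ after division by $c$.

\emph{Step 1: a lower bound.} We claim that every event $A$ determined by the record satisfies
\begin{equation}\label{lower}
cv_0(A)+v_1(A^c)\ge w(c).
\end{equation}
By (\ref{vsimple}), the left side is the infimum over $s$ and $t$ of
\[
c\mu_0(A\cap\{T\le s\})+cB_0(s)+\mu_1(A^c\cap\{T\le t\})+B_1(t).
\]
One of $A$ and $A^c$ contains $\{T>\tau\}$. Also, $\mu_h(\tau<T\le u)+B_h(u)\ge B_h(\tau)$ for $u>\tau$. We may therefore assume that $\min(s,t)\le\tau$. The expression is then at least $\Psi_0(c,s)$ if $s\le t$, and at least $\Psi_1(c,t)$ otherwise. In case (b), these functions are constant between inspections. This proves (\ref{lower}).

\emph{Step 2: monotonicity.} Let $c<c'$. An increment of $\Psi_1(c,\cdot)$ over an interval is nondecreasing in $c$, so $t_1(c')\le t_1(c)$. An increment of $\Psi_0(c,\cdot)/c$ is nonincreasing in $c$, so $t_0(c)\le t_0(c')$.

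Suppose next that $w_0(c')<w_1(c')$. Put $s=t_1(c)$, $t=t_0(c')$ and $\Delta(u)=\Psi_1(u,s)-\Psi_0(u,t)$. Then $\Delta(c')>0$. If $s\le t$, then $\Delta(u)$ is nonincreasing in $u$. If $s>t$, then $\Delta(u)/u$ is nonincreasing. In both cases $\Delta(c)>0$, whence $w_1(c)>w_0(c)$. Therefore $w=w_0$ below $c^*$, and $w=w_1$ above $c^*$.

\emph{Step 3: optimal events.} For $c\ne c^*$, put
\[
A_c=\begin{cases}
\{T\le t_0(c),\ r>c\}\cup\{T>t_0(c)\},&c<c^*,\\
\{T\le t_1(c),\ r>c\},&c>c^*.
\end{cases}
\]
In the expression of Step~1, take $(s,t)=(t_0(c),\infty)$ in the first case and $(s,t)=(\infty,t_1(c))$ in the second. By Step~2 this gives
\begin{equation}\label{upper}
cv_0(A_c)+v_1(A_c^c)\le w(c).
\end{equation}
By the monotonicity of $t_0$ and $t_1$,
\begin{align*}
\{a(T)>c\}&\subset\{T>t_0(c)\}\subset\{a(T)\ge c\}&&\text{for }c<c^*,\\
\{b(T)>c\}&\subset\{T\le t_1(c)\}\subset\{b(T)\ge c\}&&\text{for }c>c^*.
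\end{align*}
Also $a=b=c^*$ beyond $\tau$. Hence the function $\ell$ in (I) satisfies
\begin{equation}\label{sandwich}
\{\ell>c\}\subset A_c\subset\{\ell\ge c\}.
\end{equation}

\emph{Step 4: identification.} Let $(Q_0,Q_1)$ be least favourable, with likelihood ratio $\tilde\ell$. By (\ref{lf}), (\ref{lower}) and (\ref{upper}),
\begin{align*}
cQ_0(\tilde\ell>c)+Q_1(\tilde\ell\le c)&=cv_0(\tilde\ell>c)+v_1(\tilde\ell\le c)\ge w(c)\\
&\ge cv_0(A_c)+v_1(A_c^c)\ge cQ_0(A_c)+Q_1(A_c^c).
\end{align*}
The first expression is the minimum of $cQ_0(A)+Q_1(A^c)$ over observable events. Thus equality holds throughout. In particular, $\{\tilde\ell>c\}\subset A_c\subset\{\tilde\ell\ge c\}$ up to $(Q_0+Q_1)$-null sets. Using (\ref{sandwich}) at rational $c\ne c^*$, we get $\ell=\tilde\ell$ almost everywhere.

Equality also gives $Q_0(A_c)=v_0(A_c)$ and $Q_1(A_c^c)=v_1(A_c^c)$. By (\ref{sandwich}), $A_{c'}$ increases to $\{\ell>c\}$ as $c'\downarrow c$. Passing to the limit proves (\ref{lf}) for $\ell$ itself, which is (I).

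The same chain, together with continuity at $c^*$, gives
\[
w(c)=cQ_0(\ell>c)+Q_1(\ell\le c)=E_{Q_0}\min(c,\ell)=\int_0^cQ_0(\ell>u)\,du.
\]
This proves (II). Finally, $1-w(1)$ is the total variation distance between the laws of $Y$ under $Q_0$ and $Q_1$. By Theorem~\ref{np}, a finite sample suffices exactly when these laws differ. The inequality $w(1)<1$ is the condition in (III). \done

\section{Proof of Theorem \ref{dur}}\label{Adur}

Let $\Psi(c,t)$ be the expression minimized in (\ref{w}). By Theorem~\ref{explicit}(II), it suffices to find a finite $\tau^*$ such that, for every $c$, the minimum over $[0,\infty]$ is attained in $[0,\tau^*]$. Exchanging the hypotheses replaces $\Psi(c,t)$ by $c\Psi(1/c,t)$. We may therefore assume that $r_1$ is nonincreasing on some $[s_1,\infty)$ where the four densities are positive.

Put $k(s,t)=\int_s^t\min(f_{02},f_{12})$ and $\bar c=\max\{1,r_1(s_1)\}$. Choose $s_2>s_1$, and then $s_3>s_2$, so large that
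\[
k(s_1,s_2)\ge\bar c\,S_{01}(s_2),\qquad\min\{1,r_1(s_2)\}\,k(s_2,s_3)\ge S_{11}(s_3).
\]
Let $t>s_3$. If $c\le r_1(s_2)$, then $cf_{01}\le f_{11}$ on $[s_1,s_2]$ and $\min(1,c)\ge c/\bar c$. Hence
\[
I(c,t)-I(c,s_1)\ge c\,[S_{01}(s_1)-S_{01}(s_2)]+(c/\bar c)\,k(s_1,s_2)\ge cB_0(s_1),
\]
so $\Psi(c,t)\ge\Psi(c,s_1)$. If $c>r_1(s_2)$, then $f_{11}\le cf_{01}$ on $[s_2,s_3]$. Hence
\[
I(c,t)-I(c,s_2)\ge S_{11}(s_2)-S_{11}(s_3)+\min(1,c)\,k(s_2,s_3)\ge B_1(s_2),
\]
so $\Psi(c,t)\ge\Psi(c,s_2)$. Take $\tau^*=s_3$. \done

\section{Proof of Theorem \ref{wei}}\label{Awei}

We measure $T$ on the scale $x$. If $K\le\Lambda$, the law with sub-densities $(\lambda_j/\Lambda)Ke^{-Kx}$ lies in both $\cP_0$ and $\cP_1$ by Lemma~\ref{char}. It also satisfies both bands in (III). Hence no plan exists.

Let $K>\Lambda$ from now on. By the union bound and by $T\le X_1$,
\begin{equation}\label{env}
P(T>x)\ge V(x)\ \text{ under }H_0,\qquad P(T>x)\le e^{-Kx}\ \text{ under }H_1.
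\end{equation}
These bounds persist for stochastically larger and smaller marginals, respectively.

We have $G(0)=1$ and
\[
G'(x)=Ke^{Kx}\Big[\sum_j(1-\lambda_j/K)e^{-\lambda_jx}-(J-1)\Big].
\]
So $G$ increases strictly up to $x^*$, and then decreases strictly to $-\infty$. Put $g=G(x_m)\ge1$, and let $z\ge x^*$ solve $G(z)=g$. Then $G(x_0)<\cdots<G(x_m)$, $x_m\le z$, and $x_i\ge z$ for $i>m$. Define
\begin{equation}\label{pj}
p_j(x)=\frac{\lambda_je^{-\lambda_j\min(x,z)}}{\sum_k\lambda_ke^{-\lambda_k\min(x,z)}}\le\frac{\lambda_j}{\lambda_1}e^{(\lambda_1-\lambda_j)x}.
\end{equation}

\emph{Construction of $Q_0$.} Let $Q_0(T>x)$ equal $V(x)$ for $x\le z$ and $ge^{-Kx}$ for $x>z$. Given $T=x$, let the cause probabilities be $p_j(x)$. Up to $z$, the $j$th sub-density is $\lambda_je^{-\lambda_jx}$. The inequality $G'(z)\le0$ says that $KV(z)\le\sum_k\lambda_ke^{-\lambda_kz}$. So beyond $z$ the $j$th sub-density is at most
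\[
\lambda_je^{-\lambda_jz}e^{-K(x-z)}\le\lambda_je^{-\lambda_jx}.
\]
The hazard rate of $T$ is at least $\lambda_1$ everywhere, since $0<V(x)\le e^{-\lambda_1x}$ on $[0,z]$ and $K>\lambda_1$. By Lemma~\ref{char}, $Q_0\in\cP_0$.

\emph{Construction of $Q_1$.} Let $T$ be exponential with rate $K$. On each inspection interval $(u,u']$, let $\varphi$ be the increasing map that carries the conditional law of $T$ under $Q_1$ to its conditional law under $Q_0$. Put $\varphi(x)=x$ beyond $x_M$. Given $T=x$, let the cause probabilities be $p_j(\varphi(x))$. Then, given the inspection interval of failure, the cause has the same law under $Q_0$ and $Q_1$.

We claim that $\varphi(x)\le\theta x$. For $x\in(u,u']$, put $\tilde x=u+\theta(x-u)\le\theta x$. If $\tilde x\ge u'$, there is nothing to prove. Otherwise, the hazard bound gives
\[
Q_0(T\le\tilde x\mid T>u)\ge1-e^{-K(x-u)}=Q_1(T\le x\mid T>u).
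\]
The ratio $Q_0(T>x_i)/Q_1(T>x_i)=G(x_{\min(i,m)})$ is nondecreasing in $i$, so
\[
Q_0(T\le u'\mid T>u)\le Q_1(T\le u'\mid T>u).
\]
Dividing the first inequality by the second gives $\varphi(x)\le\tilde x$, as claimed. By (\ref{pj}), the $j$th sub-density of $Q_1$ is then at most
\[
(\lambda_j/\lambda_1)e^{(\lambda_1-\lambda_j)\theta x}Ke^{-Kx}=\theta\lambda_je^{-\theta\lambda_jx}.
\]
Hence $Q_1\in\cP_1$.

\emph{The likelihood ratio.} Consider a unit due for withdrawal at $x_k$, and put $k'=\min(k,m)$. A failure in an interval $i\le k'$, from any cause, has likelihood ratio
\[
b_i=\frac{e^{-Kx_{i-1}}-e^{-Kx_i}}{V(x_{i-1})-V(x_i)}.
\]
Every other outcome has ratio $1/G(x_{k'})$. Now $b_i$ is a weighted mean, over the $i$th interval, of the decreasing function
\begin{equation}\label{rho}
\rho(x)=\frac{K}{\sum_j\lambda_je^{(K-\lambda_j)x}}.
\end{equation}
So the $b_i$ decrease. For $1\le i\le m$, the number $1/G(x_{i-1})$ is a weighted mean of $b_i$ and $1/G(x_i)$, and it exceeds $1/G(x_i)$. Hence $b_i>1/G(x_i)$.

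It follows that each set $\{\ell>c\}$ is either the whole space or $\{T\le x_i\}$ for some $0\le i\le m$. At these $x_i$, the laws $Q_0$ and $Q_1$ attain the bounds (\ref{env}). Thus this one pair satisfies (\ref{lf}) for every withdrawal time, and also over the enlarged hypotheses. Condition on the withdrawal times to compare risks as in \ref{Anp}. The likelihood ratio test is then minimax, and its log-likelihood ratio is (\ref{stat}). This proves (II). A single inspection at $x^*$ gives distinct laws, which completes (I).

For (III), both exponential laws belong to their classes by Lemma~\ref{char}. Their likelihood ratio is decreasing in $T$, and remains nonincreasing after grouping and censoring. They attain the bounds $P(T>x)\ge e^{-\Lambda x}$ and $P(T>x)\le e^{-Kx}$, so (\ref{lf}) holds. \done

\section{Proof of Theorem \ref{opt}}\label{Aopt}

We keep the scale $x$. Use the construction of \ref{Awei} with $z=x^*$, $g=G(x^*)$ and $\varphi(x)=x$. The same inequalities show that $Q_h\in\cP_h$, and this pair does not depend on the scheme. Its likelihood ratio is $\rho(T)$ on $\{T\le x^*\}$, and the two laws agree conditionally on $T>x^*$. From (\ref{xstar}) and (\ref{rho}), uniformly on $[0,x^*]$,
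\[
x^*=\frac{\delta}{\kappa\Lambda}+O(\delta^2),\qquad\rho(x)=1+\delta\Big(1-\frac{x}{x^*}\Big)+O(\delta^2),\qquad G(x)=1+O(\delta^2).
\]

Consider a unit at risk over $(ux^*,u'x^*]$, where $0\le u<u'\le1$, and put $\bar u=(u+u')/2$. Under $Q_0$ it fails with probability $(u'-u)\delta/\kappa+O(\delta^2)$. Its outcome has conditional likelihood ratio $1+\xi$. Here $\xi=\delta(1-\bar u)+O(\delta^2)$ for a failure from any cause, and $\xi=O(\delta^2)$ for survival. Hence, under $Q_0$,
\begin{equation}\label{var}
E\xi=0,\qquad|\xi|=O(\delta),\qquad E\xi^2=\frac{\delta^3}{\kappa}(u'-u)(1-\bar u)^2+O(\delta^4).
\end{equation}
For $0=u_0\le\cdots\le u_M\le1$ with midpoints $\bar u_i$,
\begin{equation}\label{quad}
\sum_{i=1}^M(u_i-u_{i-1})(1-\bar u_i)^2=\frac13-\frac{(1-u_M)^3}{3}-\frac1{12}\sum_{i=1}^M(u_i-u_{i-1})^3\le\frac{e_M}{3}.
\end{equation}
Indeed, the middle expression is strictly concave in the lengths $u_i-u_{i-1}$. Its maximum occurs when each length equals $2(1-u_M)$, that is, at $u_i=2i/(2M+1)$.

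In both bounds below, suppose that $n\delta^3e_M/(3\kappa)\to\sigma^2<\infty$. Let $\Phi$ be the standard normal distribution function.

\emph{Upper bound.} For the stated inspection times, $m=M$, and the least favourable pair of Theorem~\ref{wei} obeys the same expansions. The likelihood ratio of one unit is $1+O(\delta)$, with variance $\delta^3e_M/(3\kappa)+O(\delta^4)$. By Lindeberg's theorem, the statistic (\ref{stat}) converges to $N(-\sigma^2/2,\sigma^2)$ and $N(\sigma^2/2,\sigma^2)$ under the two members of that pair. The consumer's risk therefore tends to $\Phi(z_\alpha-\sigma)$. This is below $\beta$ whenever $\sigma>z_\alpha+z_\beta$.

\emph{Lower bound.} Take any adaptive plans meeting both risks, and evaluate them at the scheme-free pair. Replace the first inspection after $x^*$, if there is one, by an inspection at $x^*$. The rest of the experiment can be simulated, because the two laws agree given $T>x^*$. We may thus assume that all inspections lie in $[0,x^*]$.

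List the outcomes by inspection and then by unit. The likelihood ratio is $\prod_k(1+\xi_k)$, where the $\xi_k$ are martingale differences under $Q_0$, bounded by $O(\delta)$. By (\ref{var}) and (\ref{quad}), their conditional variances sum to at most $\sigma^2+o(1)$, uniformly over all paths.

Fix $\sigma'>\sigma$. Append independent signs, with probabilities $1/2$ under $H_0$ and $(1\pm\delta)/2$ under $H_1$, until the sum of conditional variances reaches $\sigma'^2$. The plan may ignore these signs. The martingale central limit theorem \citep[Corollary~3.1]{HH} gives $\sum_k\xi_k\Rightarrow N(0,\sigma'^2)$. Also $\sum_k\xi_k^2\to\sigma'^2$ in probability, since its difference from the sum of conditional variances has second moment $O(\delta^2)$. So the enlarged likelihood ratio $Z$ satisfies $\log Z\Rightarrow N(-\sigma'^2/2,\sigma'^2)$ under $Q_0$.

For each $c>0$ we have $c\alpha+\beta\ge E_{Q_0}\min(c,Z)$. Passing to the limit and taking $c=\exp(\sigma'z_\alpha-\sigma'^2/2)$ yields $\beta\ge\Phi(z_\alpha-\sigma')$. Letting $\sigma'\downarrow\sigma$ gives $\sigma\ge z_\alpha+z_\beta$. The argument applies along every subsequence, which completes the proof. \done

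\section{Proof of Theorem \ref{coh}}\label{Acoh}

Theorem~\ref{np} covers series systems. It covers parallel systems after the substitution $X_j\mapsto1/X_j$. Now consider a system of neither kind.

\emph{Reduction to three components.} A minor is obtained by fixing some components as failed or working, and discarding those that become irrelevant. Among the nonconstant minors that are neither series nor parallel, take one with the fewest components. It has a minimal path set $A$ with $|A|\ge2$, and at least one other minimal path set. For any such other set $A'$, the union $A\cup A'$ contains all components, since otherwise we could fix the rest as failed.

Suppose that some $A'$ meets $A$. Fixing a common element $e$ as working leaves $A\setminus\{e\}$ and $A'\setminus\{e\}$ as distinct minimal path sets. By minimality both are singletons, so there are three components. If no $A'$ meets $A$, then $A$ and its complement $A'$ are the only minimal path sets. We could fix an element of $A$ as working if $|A|\ge3$, or an element of $A'$ if $|A'|\ge2$. So again there are three components. Up to relabelling, the lifetime of the minor is therefore
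\[
\operatorname{median}(X_1,X_2,X_3),\qquad\min\{X_1,\max(X_2,X_3)\}\qquad\text{or}\qquad\max\{X_1,\min(X_2,X_3)\}.
\]

\emph{Choice of $H_0$.} Inspect at $1,\ldots,6$, and say that a lifetime has value $k$ if it lies in $(k,k+1]$. Take all marginals uniform within these intervals. Components fixed as failed get value $0$, and those fixed as working get value $5$. We choose the three remaining marginals so that, for two values $u\ne u'$ of $T$:
\begin{enumerate}[(i)]
\item every $P\in\cP_0$ has $P(u)\le P(u')$;
\item some $P'\in\cP_0$ has $P'(u)=P'(u')=1/2$, and some $P''\in\cP_0$ has $P''(u)=P''(u')=0$.
\end{enumerate}

For the median, let $X_1$ and $X_2$ have values $1$ and $3$ with equal probability, and let $X_3$ have value $2$. Then $P(1)=P(3)$ always. Take $(u,u')=(3,1)$, with $X_1,X_2$ comonotone for $P'$ and countermonotone for $P''$.

For the second system, let the values of $X_1,X_2,X_3$ be uniform on $\{2,4\}$, $\{1,4\}$ and $\{1,3\}$. In terms of values,
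\[
P(T=3)\le P(X_1=4,X_2=1)=P(X_1=2,X_2=4)\le P(T=2).
\]
Take $(u,u')=(3,2)$. Equal masses on $(4,1,3)$ and $(2,4,1)$ give $P'$, and equal masses on $(2,1,1)$ and $(4,4,3)$ give $P''$. The third system follows by reversing the values.

\emph{Choice of $H_1$.} Since component $1$ is relevant, the other components can be given values $0$ or $5$ so that $T$ has the value of $X_1$. Give this value the law $P_1=(\delta_u+P'')/2$, where $\delta_u$ is the point mass at $u$. Then $P_1$ is the only law of the grouped lifetime under $H_1$.

By (\ref{lf}), a least favourable $Q_0$ would maximize $\sum_k\min\{cP(k),P_1(k)\}$ over $P\in\cP_0$, for every $c$. Indeed, this sum is at most $cP(\ell>c)+P_1(\ell\le c)$, with equality at $Q_0$.

For $c=1/2$, the law $P''$ gives the sum $1/2$. This forces $Q_0/2\le P_1$, so $Q_0(u')=0$, and then $Q_0(u)=0$ by (i). For $c=3/2$, the law $\frac23P'+\frac13P''\in\cP_0$ gives the sum $1$, whereas $Q_0$ gives at most $1/2$. Hence no least favourable pair exists. \done

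\end{document}
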